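# When Does One Dynamic Principal Component Determine the Graph of a Multivariate Functional Time Series?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many dynamic principal components are needed to see the partial correlation graph of a dynamically weakly separable multivariate functional time series. This graph is the union of the graphs of infinitely many score series, which are unrelated in the static model. We prove that they all coincide in two settings. In the first, the curves are cut from a continuous-time autoregression with smooth periodic coefficients. In the second, the series is functional ARMA and its filters are those of a Baire-generic univariate functional ARMA process. For generic MA($q$) filters and memory $q$, we further show that dynamic weak separability reduces to ordinary separability. Finally, for Gaussian finite-memory series with fixed generic moving-average filters, bounded degree and bounded conditioning, we recover the whole graph from the first component. This takes order $\tau^{-2}\log p$ fully observed time units, where $p$ is the number of nodes and $\tau$ is the minimal edge strength.

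## 1 Introduction

Functional graphical models describe conditional dependence among random curves, and are usually fitted to finitely many principal component scores (Qiao et al., 2019). For independent curves, Zapata et al. (2022) justified this through partial separability. Tan et al. (2024) treated multivariate functional time series (MFTS) by combining the graphs of Dahlhaus (2000) with the dynamic principal components of Hörmann et al. (2015). Under their dynamic weak separability condition, all nodes share the same functional filters, and the edge set satisfies
$$E=\bigcup_{k\ge1}E_k, \tag{1}$$
where $E_k$ is the edge set of the $k$th score series.

Only finitely many terms of (1) can be estimated, and Tan et al. (2024) caution that the truncation may affect the graph. Zapata et al. (2022) let the number of components diverge. Waghmare et al. (2023) avoid truncation by working with whole cross-correlation operators, which they assume to be Hilbert–Schmidt. Guo et al. (2024, 2026) develop the filters further for reconstruction and forecasting. To our knowledge, it has not been asked whether the $E_k$ can actually differ when the filters are dynamic.

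In this article, we show that they often cannot. To see why, consider the spectral density
$$G(z)=\begin{pmatrix}3&1+z\\1+z^{-1}&2\end{pmatrix},\qquad z=e^{\mathrm i\theta},$$
with eigenvalues $\frac52\pm\frac12\sqrt{9+4z+4z^{-1}}$. They are distinct at every real frequency, but a loop around a zero of the radicand exchanges them, together with their eigenprojections. A missing edge is an analytic identity, so it is carried from one component to the other.

We make three contributions, all under dynamic weak separability. First, we prove that $E_k=E$ for all $k$ in the two settings of the abstract. Second, we describe all finite-memory series that share the filters of a generic moving average. Third, for the continuous-time and finite-memory classes specified in Section 3, we bound the strength of an edge in every component by its strength in the first. This yields exact graph recovery.

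The underlying geometry comes from periodic spectral theory. Kohn (1959) and Avron and Simon (1978) studied the continuation of one energy band into another. Recently, Faust and Liu (2026) and Li (2026) characterized generic irreducibility of Bloch varieties for periodic graph operators, whose symbols are finite matrices. Our finite-dimensional lemma is of that type, but our theorems concern symbols of infinite rank. The study of commuting differential operators goes back to Burchnall and Chaundy (1923), and that of matrix polynomials through spectral curves is also classical (Beauville et al., 1989). One of our category arguments adapts that of Halmos (1968).

Section 2 gives the structural results, Section 3 treats graph recovery, and Section 4 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2 A Framework for Comparing Component Graphs

Let $H=L^2([0,1],\mathbb C)$, $V=\{1,\dots,p\}$ and $\mathbb C^*=\mathbb C\setminus\{0\}$. The *finite-dimensional case* means that $H$ is replaced by $\mathbb C^N$. Let $\{\boldsymbol\varepsilon_j;j\in\mathbb Z\}$ be a real, centered, weakly stationary MFTS. Its autocovariance operator $\mathbf C_g$ has kernel $\mathbb E\boldsymbol\varepsilon_{j+g}(t)\boldsymbol\varepsilon_j(s)^T$, and its spectral density is
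$$\mathbf F(z)=\{F_{ab}(z)\}_{a,b\in V}=\frac1{2\pi}\sum_{g\in\mathbb Z}\mathbf C_gz^g,\qquad z=e^{\mathrm i\theta}.$$
The series has *memory $Q$* if $\mathbf C_g=0$ for $|g|>Q$.

*Dynamic weak separability* means that, for $\theta$ in a set $\Omega\subset(-\pi,\pi]$ of full measure,
$$F_{ab}(e^{\mathrm i\theta})=\sum_{k\ge1}[\boldsymbol\eta_k(\theta)]_{ab}P_k(\theta). \tag{2}$$
Here the $P_k(\theta)$ are the projections onto orthonormal functions $u_{k,\theta}$, whose Fourier coefficients in $\theta$ give the filters. The matrix $\boldsymbol\eta_k$ is the spectral density of the $k$th scores, and we assume that it is nonsingular almost everywhere.

Put $\boldsymbol\Phi_k=\boldsymbol\eta_k^{-1}$. Then $E_k$ consists of the pairs $a\ne b$ for which $[\boldsymbol\Phi_k]_{ab}$ is not almost everywhere zero. The partial correlation graph of the MFTS is given by (1) (Tan et al., 2024, Theorem 1).

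### 2.1 Curves Cut from a Continuous Record

Daily curves usually arise as $\boldsymbol\varepsilon_j(t)=Y(j+t)$. We call such a series a *periodic CAR($m$)*, $m\ge1$, if $Y$ is the periodically stationary solution of
$$\mathcal AY=\dot W,\qquad \mathcal A=\sum_{s=0}^m\mathbf a_s(t)\frac{d^s}{dt^s}.$$
Here $W$ is a standard Brownian motion in $\mathbb R^p$, and the $\mathbf a_s$ are smooth real matrices of period one. We require that $\mathbf a_m(t)$ be invertible and that $\mathcal Ay=0$ be exponentially stable. The case $m=1$ is an Ornstein–Uhlenbeck network with a daily cycle.

With constant coefficients, (2) holds automatically. The eigenfunctions are $e^{\mathrm i\omega t}$, $\omega\in-\theta+2\pi\mathbb Z$; see Part A.1. In general, write $\boldsymbol\Phi(x)=\boldsymbol\Phi_k(\theta)$ for $x=(k,\theta)\in\mathbb N\times\Omega$.

**Theorem 1.** *Let a periodic CAR($m$) satisfy (2), and let $x_0,\dots,x_{2m}\in\mathbb N\times\Omega$ be distinct. There are scalar functions $\ell_n$, depending only on these points and on the eigenfunctions, such that*
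$$\boldsymbol\Phi(x)=\sum_{n=0}^{2m}\ell_n(x)\boldsymbol\Phi(x_n)\qquad\text{for all }x\in\mathbb N\times\Omega .$$
*In particular, an edge of $E$ is absent from $\boldsymbol\Phi(x)$ for at most $2m$ points $x$, and $E_k=E$ for every $k$. The number $2m$ cannot be reduced.*

The proof is in Part A.1. Given the filters, $2m+1$ frequencies of the first component therefore determine the entire model.

### 2.2 The Spectral Curve

We call a spectral density *continuable* if it extends holomorphically in trace norm to $\mathbb C^*\setminus Z$, where $Z$ is closed and discrete in $\mathbb C^*$ and misses the unit circle. By the analytic Fredholm theorem, this holds for every causal functional ARMA process with compact autoregressive operators, univariate or multivariate. It also holds for every finite-memory series.

A *reference* is a continuable spectral density $G$ of a univariate functional time series for which the set
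$$\Omega_G=\{\theta: G(e^{\mathrm i\theta})\text{ is injective with simple eigenvalues}\}$$
has full measure. We denote its eigenvalues by $\nu_1(\theta)\ge\nu_2(\theta)\ge\cdots$.

An MFTS satisfying (2) *has the filters of $G$* if each $F_{ab}$ commutes with $G$ on the unit circle. We then take $\Omega=\Omega_G$ and let $P_k$ be the $k$th eigenprojection of $G$. For example, a series satisfying (2) has the filters of $F_{aa}$, or of the pooled density $\sum_aF_{aa}$, whenever that density is a reference.

Define the *spectral curve*
$$\mathcal S=\{(z,\nu): z\in\mathbb C^*\setminus Z,\ \nu\ne0\text{ is an algebraically simple eigenvalue of }G(z)\}.$$
Simple eigenvalues and their Riesz projections vary holomorphically (Kato, 1976, Chapter VII). Thus $\mathcal S$ is a possibly disconnected Riemann surface with local coordinate $z$, carrying a holomorphic rank-one projection $P(z,\nu)$. Its connected components that contain a point with $|z|=1$ are called *pieces*. We call $G$ *irreducible* if there is only one piece.

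**Theorem 2.** *Let $G$ be a reference.*

*(a) Suppose that an MFTS has a continuable spectral density and the filters of $G$. Then each piece $X$ has an edge set $E(X)$ with the following property. For almost every $\theta$ and all $k$, the off-diagonal support of $\boldsymbol\Phi_k(\theta)$ is $E(X)$, where $X$ is the piece containing $(e^{\mathrm i\theta},\nu_k(\theta))$. If $G$ is irreducible, then $E_k=E$ for every $k$, however the components are ordered.*

*(b) In the finite-dimensional case, let $G$ be rational with $\Omega_G=(-\pi,\pi]$. Every assignment of graphs to pieces is realized by a finite-memory MFTS with the filters of $G$.*

The proof is in Part A.2. In the setting of (b), irreducibility is exactly the condition under which one component always suffices. At the other extreme, a static component, or one with a filter of finite length, has a single-valued eigenvalue and forms a piece by itself.

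### 2.3 Conditions for Irreducibility

We say that $G$ has *state dimension at most $r$* if its autocovariances are $c_g=UB^{g-1}U'$ for $g\ge1$. Here $B$ is a real $r\times r$ matrix with spectral radius below one, and $U:\mathbb C^r\to H$ and $U':H\to\mathbb C^r$ are real bounded operators. The rank of $c_0$ is unrestricted.

**Theorem 3.** *Let a reference $G$ have state dimension at most $r$, and suppose that no $\nu_k$ is constant on an interval. Then $G$ has at most $r$ pieces. Hence, in the setting of Theorem 2(a), $E$ is the union of at most $r$ of the sets $E_k$, not necessarily the first $r$.*

The proof is in Part A.3. In $\mathbb C^r$, the bound is attained by $r$ independent AR(1) coordinates with nonconstant, well-separated spectra.

For an infinite-dimensional example with $r=1$, take the factor model $y_jv(t)+w_j(t)$. Here $y_j$ is a scalar AR(1) series with nonzero coefficient and spectral density $f$. The white noise $w_j$ is independent of it, and has an injective covariance $\Gamma$ with simple eigenvalues. Assume that $v$ is orthogonal to no eigenfunction of $\Gamma$.

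Then $G=\Gamma/2\pi+f(\theta)vv^T$ has no eigenfunction orthogonal to $v$. Its eigenvalues are therefore simple, and $\nu_k'=f'\,|\langle v,u_{k,\theta}\rangle|^2\ne0$ for $\theta\ne0,\pi$. So a single autoregressive factor links all of the components.

Next, fix orders $q',q$ with $q'+q\ge1$. Fix any injective covariance $\Gamma$ with simple eigenvalues $\gamma_1>\gamma_2>\cdots$. Consider
$$G_\beta(z)=\frac1{2\pi}A(z)^{-1}M(z)\,\Gamma\,M(z^{-1})^TA(z^{-1})^{-T}, \tag{3}$$
where $A(z)=I-\sum_{l=1}^{q'}A_lz^l$ and $M(z)=I+\sum_{l=1}^qM_lz^l$.

Let $\mathcal B$ be the set of tuples $\beta=(A_1,\dots,A_{q'},M_1,\dots,M_q)$ of real Hilbert–Schmidt operators for which $A(z)$ and $M(z)$ are invertible on $|z|\le1$. This is an open subset of a Hilbert space. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal B$.

**Theorem 4.** *For generic $\beta$, the density $G_\beta$ is an irreducible reference. In the finite-dimensional case, this holds for Lebesgue almost every $\beta$.*

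The proof is in Part A.4. Consequently, if a functional ARMA series satisfies (2) and just one of its nodes has such a spectral density, then $E_1=E$.

### 2.4 From Weak Separability to Separability

For moving averages, generic filters constrain much more than the graph.

**Theorem 5.** *Let $H=L^2([0,1],\mathbb C)$, $q'=0$ and $q\ge1$. For generic $\beta$, the following holds for all $p$ and all $Q\ge q$. Every MFTS with memory $Q$ and the filters of $G_\beta$ satisfies*
$$\mathbf F(z)=\sum_{s=1}^{\lfloor Q/q\rfloor}\mathbf R_s(z)\otimes G_\beta(z)^s, \tag{4}$$
*where $\mathbf R_s$ is a $p\times p$ Laurent polynomial involving only powers $z^g$ with $|g|\le Q-sq$. In particular, if $Q=q$, then $\mathbf F=\boldsymbol\Sigma\otimes G_\beta$ for a constant matrix $\boldsymbol\Sigma$.*

The proof is in Part A.5. Thus a dynamically weakly separable MA($q$) series with one generic node is separable: $\mathbf C_g(t,s)=\boldsymbol\Sigma\,c_g(t,s)$. Longer memory permits nonseparable models, such as $\boldsymbol\Sigma_1\otimes G_\beta+\boldsymbol\Sigma_2\otimes G_\beta^2$, but still leaves only finitely many parameters per pair of nodes.

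## 3 Graph Recovery from the First Component

### 3.1 Edge Strength

The identity $E_1=E$ does not by itself prevent a strong edge from being arbitrarily faint in the first component. We exclude this for series with the filters of a fixed reference $G$, in either of two classes:

- **(I)** The series is a periodic CAR($m$), and $G$ is the density of a univariate periodic CAR($m$).
- **(II)** The series has memory $Q$, and $G$ is an MA($q$) density satisfying the conclusions of Theorems 4 and 5.

The reference defined by $\mathcal A=(1+d/dt)^m$ places every constant-coefficient CAR($m$) in class (I). In both classes, we assume that $(V,E)$ has maximal degree at most $d$ and that
$$\kappa^{-1}\mathbf I\preceq\boldsymbol\eta_k(\theta)/\nu_k(\theta)\preceq\kappa\mathbf I,\qquad k\ge1,\ \theta\in\Omega_G. \tag{5}$$
Define the strength of a pair as its largest partial coherence over all components:
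$$s_{ab}=\sup_{k\ge1,\ \theta\in\Omega_G}\frac{|[\boldsymbol\Phi_k(\theta)]_{ab}|}{\sqrt{[\boldsymbol\Phi_k(\theta)]_{aa}[\boldsymbol\Phi_k(\theta)]_{bb}}}.$$
The constants and frequency sets in this section depend only on $G$, $d$, $\kappa$, and $m$ or $Q$. They do not depend on $p$.

**Theorem 6.** *Under these assumptions, there are a finite set $\Theta\subset\Omega_G$ and a constant $C_0$ such that*
$$s_{ab}\le C_0\max_{\theta\in\Theta}|[\boldsymbol\Phi_1(\theta)]_{ab}|\qquad\text{for all }a\ne b.$$
*In class (I), any $2m+1$ distinct frequencies of $\Omega_G$ can be used, with $C_0$ depending on this choice.*

The proof is in Part A.6.

### 3.2 Statistical Properties

For $\theta\in\Theta$, let $\hat F_{ab}$ and a self-adjoint $\hat G$ estimate $F_{ab}(e^{\mathrm i\theta})$ and $G(e^{\mathrm i\theta})$. Let $\hat P$ be the leading eigenprojection of $\hat G$, and put $[\hat{\boldsymbol\eta}]_{ab}=\operatorname{tr}(\hat F_{ab}\hat P)$.

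Following the idea of Cai et al. (2011), let $\hat{\boldsymbol\Phi}(\theta)$ minimize the largest entry modulus $|\hat{\boldsymbol\eta}\boldsymbol\Psi-\mathbf I|_{\max}$ over matrices $\boldsymbol\Psi$ whose columns have $\ell_1$ norm at most
$$\Lambda=\kappa\sqrt{d+1}\big/\min_{\theta\in\Theta}\nu_1(\theta).$$
For $0<\tau\le1$, set
$$\hat E=\Big\{(a,b):a\ne b,\ \max_{\theta\in\Theta}|[\hat{\boldsymbol\Phi}(\theta)]_{ab}|>\tau/(2C_0)\Big\}.$$

**Theorem 7.** *Under the assumptions of Theorem 6, suppose that $s_{ab}\ge\tau$ for all $(a,b)\in E$. There are constants $c,C>0$ such that the following hold.*

*(a) If every $\hat F_{ab}$ and $\hat G$ has operator-norm error at most $c\tau$ on $\Theta$, then $\hat E=E$.*

*(b) In class (II), let the series be Gaussian and fully observed for $J$ time units. Suppose that $G$ is known, or equals $F_{11}$, or equals $p^{-1}\sum_aF_{aa}$. With the plug-in estimators based on unbiased sample autocovariances up to lag $Q$,*
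$$\mathbb P(\hat E\ne E)\le Cp^2\exp(-cJ\tau^2).$$

The proof is in Part A.7. An edge needs to have strength $\tau$ in only one component, however late, although the estimator uses only the first.

No such guarantee is possible for static filters of infinite rank, even with a known basis and all components available. Take two independent Gaussian nodes with independent days, and fix $\tau<1$. As the alternative, insert correlation $\tau$ in one of the first $n$ components, chosen uniformly. The $n$ likelihood ratios are independent under the null, each with second moment $(1-\tau^2)^{-J}$. The $\chi^2$ divergence is therefore $\{(1-\tau^2)^{-J}-1\}/n$, which tends to zero as $n\to\infty$ for every $J$.

## 4 Discussion

Dynamic weak separability appears to allow a separate graph for every component. We have shown that this freedom disappears for periodic continuous-time autoregressions, and for ARMA series with irreducible filters. In these models, truncation loses variance but no edges.

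The results have limits. Genericity refers to the reference density, not to the set of all series satisfying (2). The finite filters used in the simulations of Tan et al. (2024) are exceptional in this sense. In infinite dimensions, Theorems 4 and 5 are statements about Baire category, and we do not know whether they hold almost surely under natural Gaussian priors. Finally, $C_0$ is not explicit and may be large when the filters are nearly static. Theorem 7 therefore gives a sample-size guarantee, but not a data-driven choice of tuning parameters.

## References

Avron, J. and Simon, B. (1978). Analytic properties of band functions. *Ann. Physics*, 110.

Beauville, A., Narasimhan, M. S., and Ramanan, S. (1989). Spectral curves and the generalised theta divisor. *J. Reine Angew. Math.*, 398.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Burchnall, J. L. and Chaundy, T. W. (1923). Commutative ordinary differential operators. *Proc. London Math. Soc.*, 21.

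Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika*, 51.

Faust, M. and Liu, W. (2026). Generic irreducibility of Bloch varieties for periodic graph operators. arXiv:2605.01212.

Forster, O. (1981). *Lectures on Riemann Surfaces*. Springer.

Guo, Z., Tan, J., and Huang, H. (2024). A unified principal component analysis for stationary functional time series. arXiv:2408.02343.

Guo, Z., Tan, J., and Huang, H. (2026). A frequency-domain approach for integrating multiple functional time series. arXiv:2603.22719.

Halmos, P. R. (1968). Irreducible operators. *Michigan Math. J.*, 15.

Hörmann, S., Kidziński, Ł., and Hallin, M. (2015). Dynamic functional principal components. *J. R. Stat. Soc. B*, 77.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

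Kohn, W. (1959). Analytic properties of Bloch waves and Wannier functions. *Phys. Rev.*, 115.

Li, D. (2026). Periodic graph operators with reducible dispersion polynomials for all potentials. arXiv:2609.37364.

Qiao, X., Guo, S., and James, G. M. (2019). Functional graphical models. *J. Amer. Statist. Assoc.*, 114.

Tan, J., Liang, D., Guan, Y., and Huang, H. (2024). Graphical principal component analysis of multivariate functional time series. arXiv:2401.06990.

Waghmare, K. G., Masak, T., and Panaretos, V. M. (2023). The functional graphical lasso. arXiv:2306.02347.

Zapata, J., Oh, S.-Y., and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes. *Biometrika*, 109.

## Supplementary Materials: Part A, Proofs

### A.1 Proof of Theorem 1

*Step 1: the precision operator.* Write $Y(t)=\int K(t,s)\,dW(s)$, where $K$ is the causal Green's function of $\mathcal A$. It decays exponentially in $t-s$ and satisfies $K(t+1,s+1)=K(t,s)$. The covariance kernel of $Y$ is that of $KK^*$.

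As in Floquet theory, extend $h\in H^p$ to $\mathbb R$ by $h(t+1)=e^{-\mathrm i\theta}h(t)$. Summing over lags gives
$$2\pi\,\mathbf F(e^{\mathrm i\theta})h=KK^*h .$$
With constant coefficients, $KK^*$ is a convolution, which proves the claim about exponentials in Section 2.1.

In general, $\mathcal AK=I$ and $\mathcal A^*K^*=I$ in the sense of distributions. So the matrix of differential operators $(L_{ab})=2\pi\mathcal A^*\mathcal A$ is a left inverse of $\mathbf F(e^{\mathrm i\theta})$. By (2), $\mathbf F(vu_x)=\{\boldsymbol\eta_k(\theta)v\}u_x$ for $v\in\mathbb C^p$. Hence $\boldsymbol\eta_k(\theta)$ is nonsingular, and
$$L_{ab}u_x=[\boldsymbol\Phi(x)]_{ab}\,u_x\quad\text{on }\mathbb R. \tag{6}$$
The operator $L_{11}$ has order $2m$ and leading coefficient $(-1)^m2\pi[\mathbf a_m^T\mathbf a_m]_{11}$, which never vanishes. In particular, every $u_x$ is smooth.

*Step 2: local independence.* The $u_x$ are linearly independent on $\mathbb R$. Indeed, different frequencies give different eigenvalues of the unit shift, and the functions at one frequency are orthogonal.

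Suppose that a finite combination of them vanishes on an open interval. Group its terms by their eigenvalues under $L_{11}$. Eigenvectors with distinct eigenvalues are independent, so each group vanishes on the interval. By uniqueness for ordinary differential equations, each group vanishes on $\mathbb R$. Thus the $u_x$ are independent on every open interval.

*Step 3: interpolation.* Let $\mathcal D$ be the vector space of scalar differential operators of order at most $2m$, with smooth periodic coefficients, for which every $u_x$ is an eigenfunction. Write $Lu_x=\lambda_L(x)u_x$.

A nonzero $L\in\mathcal D$ has a nonvanishing leading coefficient on some interval, and its kernel there has dimension at most $2m$. By Step 2, the linear map
$$L\mapsto\big(\lambda_L(x_0),\dots,\lambda_L(x_{2m})\big) \tag{7}$$
is injective on $\mathcal D$. Each functional $L\mapsto\lambda_L(x)$ is therefore a linear combination of its coordinates. Applying this to $L_{ab}$ and using (6) proves the formula, and with it the claims about edges.

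*Step 4: sharpness.* For small $\epsilon>0$, take independent stationary scalar CAR($m$) processes $Y_\pm$ with inverse spectral densities
$$(1+\omega^2)^m\pm\epsilon\prod_{n=1}^m(\omega^2-n^2).$$
For $Y=(Y_++Y_-,\,Y_+-Y_-)^T$, the off-diagonal precision is proportional to the product, which has $2m$ real zeros. ∎

### A.2 Proof of Theorem 2

(a) Remove from a piece $X$ the points above the singular set of $\mathbf F$. These form a closed discrete set, so the remainder is connected. On it, the matrix
$$[\boldsymbol\eta(z,\nu)]_{ab}=\operatorname{tr}\{F_{ab}(z)P(z,\nu)\}$$
is holomorphic. It equals $\boldsymbol\eta_k(\theta)$ at $(e^{\mathrm i\theta},\nu_k(\theta))$.

Let $E(X)$ contain the pairs $a\ne b$ for which $[\operatorname{adj}\boldsymbol\eta]_{ab}$ is not identically zero there. Each such entry has only countably many zeros, and there are only countably many pieces. Since $\boldsymbol\Phi_k=\operatorname{adj}\boldsymbol\eta_k/\det\boldsymbol\eta_k$, the claim follows.

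(b) An irreducible algebraic curve remains connected after finitely many points are removed. So the pieces correspond to the irreducible factors of the squarefree polynomial $\chi=\det\{\nu-G(z)\}\in\mathbb C(z)[\nu]$.

Let $\Pi_X(z)$ be the sum of $P(z,\nu)=\operatorname{adj}\{\nu-G(z)\}/\partial_\nu\chi$ over the roots of the factor belonging to $X$. Being symmetric in those roots, it is rational in $z$.

The eigenvalues never cross on the circle, so each $\nu_k$ stays in one piece. Thus $\Pi_X(e^{\mathrm i\theta})$ is the sum of $P_k(\theta)$ over a fixed set of indices. It follows that $\Pi_X$ has no pole on the circle. It has real coefficients because $\overline{P_k(\theta)}=P_k(-\theta)$.

Choose a real polynomial $h$, without zeros on the circle, that clears the denominators of all $G\Pi_X$. Choose real positive definite matrices $\boldsymbol\Sigma_X$ whose inverses have the prescribed supports. Then
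$$\mathbf F(z)=h(z)h(z^{-1})\sum_X\boldsymbol\Sigma_X\otimes G(z)\Pi_X(z)$$
is a Laurent polynomial with real coefficients that is positive definite on the circle. It is the spectral density of the required series. ∎

### A.3 Proof of Theorem 3

Absorbing $2\pi$ into $c_0$ and $U$, we have
$$G(z)=c_0+zU(I-zB)^{-1}U'+U'^T(zI-B^T)^{-1}U^T .$$
Consider the Fredholm determinant
$$D(z,\mu)=\det\begin{pmatrix}I-\mu c_0&\mu U&\mu U'^T\\ zU'&I-zB&0\\ U^T&0&zI-B^T\end{pmatrix}.$$
The variable $z$ appears only in the last $2r$ rows. So $D$ is a polynomial in $z$ of degree at most $2r$, with coefficients entire in $\mu$. Taking a Schur complement gives
$$D(z,\mu)=\det(I-zB)\det(zI-B^T)\det\{I-\mu G(z)\}. \tag{8}$$
The order of a zero of the last factor in $\mu$ is the algebraic multiplicity of the eigenvalue $1/\mu$. Away from finitely many $z$, the curve $\mathcal S$ is therefore $\{D=0,\ \partial_\mu D\ne0\}$, with $\nu=1/\mu$.

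Let $D_1,D_2,\dots$ be the distinct monic irreducible factors of $D$ over the field of meromorphic functions of $\mu\in\mathbb C$. The roots of $D_j$ form a connected Riemann surface $R_j$, a branched cover of the $\mu$-plane on which $z$ is meromorphic (Forster, 1981, Theorem 8.9).

Every piece $X$ contains an arc above the unit circle, on which $\mu$ is real and nonconstant. After shortening the arc to avoid a discrete set of values of $\mu$, it lies in one $R_j$.

On this arc, $z$ is finite, nonzero and outside the excluded finite set, $\mu\ne0$, and $\partial_\mu D\ne0$. By the identity theorem, these conditions hold on $R_j$ outside a closed discrete set. The remaining surface is connected and maps continuously into $\mathcal S$, hence into $X$. Distinct pieces therefore give distinct factors.

Suppose that the factor belonging to $X$ had degree one. Then $z=\zeta(\mu)$, with $\zeta$ meromorphic on $\mathbb C$ and $|\zeta|=1$ on a real interval. The identity theorem gives $\zeta(\mu)\overline{\zeta(\bar\mu)}\equiv1$. So $|\zeta(0)|=1$ and $D(\zeta(0),0)=0$. By (8), this contradicts the assumption that $B$ has spectral radius below one.

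Each piece thus uses a factor of degree at least two, and there are at most $r$ pieces. Finally, a short arc in $X$ belongs to a single $\nu_k$, so Theorem 2(a) gives $E(X)\subset E_k$ and $E=\bigcup_XE(X)$. ∎

### A.4 Proof of Theorem 4

We first record that *paths in the spectral curve persist*. Let $(z(s),\nu(s))$, $0\le s\le1$, be a path in the curve of $G_\beta$. By compactness, there is $\epsilon>0$ such that each closed disc of radius $\epsilon$ about $\nu(s)$ contains neither zero nor another spectral point of $G_\beta(z(s))$.

For $\beta'$ close to $\beta$, real or complex, the Riesz projections of $G_{\beta'}(z(s))$ for these discs have rank one and are continuous in $s$. Their eigenvalues give a nearby path in the curve of $G_{\beta'}$.

**Lemma.** *In dimension $N\ge2$, fix two frequencies. For $\beta$ outside a proper algebraic set, $\chi_\beta=\det\{\nu-G_\beta(z)\}$ is irreducible over $\mathbb C(z)$ and has simple roots at both frequencies.*

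*Proof.* Work in the eigenbasis of $\Gamma$. Let $\beta_0$ have one of $A_1$ or $M_1$ equal to $\rho\mathbf 1\mathbf 1^T$, and all other coefficients zero. Its state dimension is one. Uniformly in $\theta$,
$$2\pi\nu_k(\theta)=\gamma_k(1+2\rho\cos\theta)+O(\rho^2).$$
For small $\rho>0$, these eigenvalues are everywhere simple, analytic and nonconstant. Theorem 3 shows that $G_{\beta_0}$ is irreducible.

By persistence, for every complex $\beta$ near $\beta_0$, the $N$ points above $z=1$ are joined by paths in the spectral curve. A factor of $\chi_\beta$ that vanishes on one local branch then vanishes on all $N$. Hence $\chi_\beta$ is irreducible for these $\beta$.

Multiply $G_\beta$ by $z^n\det A(z)\det A(z^{-1})$, with $n$ large enough to make it polynomial in $(z,\beta)$. This does not affect reducibility. By Gauss's lemma, the new characteristic polynomial is reducible exactly when it is a product of two polynomials that are monic of positive degree in $\nu$. The degrees of such factors are bounded.

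The reducible parameters thus form a finite union of projections of algebraic sets, which is constructible by Chevalley's theorem. A constructible set that misses a nonempty Euclidean open set lies in a proper algebraic set.

Finally, the discriminants at the two frequencies are polynomials in $\beta$ that do not vanish at $\beta_0$. ∎

A proper complex algebraic set meets the real parameter space in a closed null set. This proves the finite-dimensional assertion.

For infinite dimension, fix $k,k'$ and rational $\theta,\theta'$. Let $\mathcal O\subset\mathcal B$ be the set where $\nu_k(\theta)$ and $\nu_{k'}(\theta')$ are simple and lie on the same piece. It is open, by persistence and the continuity of ordered eigenvalues.

To prove density, let $\pi_N$ project onto the first $N$ eigenfunctions of $\Gamma$. Compress each coefficient of $\beta$ by $\pi_N$. The resulting $\beta_N$ converges to $\beta$, and
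$$G_{\beta_N}=G^{(N)}\oplus\operatorname{diag}(\gamma_n/2\pi)_{n>N}, \tag{9}$$
where $G^{(N)}$ has the form (3) in dimension $N$. For large $N$, both chosen eigenvalues exceed $\gamma_{N+1}/2\pi$, so they belong to $G^{(N)}$.

By the lemma, an arbitrarily small change of the $N\times N$ coefficients makes both eigenvalues simple and makes the curve of $G^{(N)}$ connected. On this curve $\nu$ is nonconstant and nonzero. So the points where $\nu=\gamma_n/2\pi$ for some $n>N$ form a closed discrete set. A path avoiding them lies in the curve of the full operator (9). Hence $\mathcal O$ is dense.

Take $\beta$ in all of these countably many sets. By Rellich's theorem, the eigenvalues of an analytic self-adjoint family near an isolated eigenvalue of finite multiplicity can be labeled analytically (Kato, 1976, Chapter VII). No two such branches coincide identically, since the eigenvalues are simple at rational frequencies. Each $\nu_k$ is therefore simple outside a finite set, and $G_\beta$ is a reference.

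Every piece contains a point above a rational frequency, so there is only one piece. ∎

### A.5 Proof of Theorem 5

Fix $Q$. Let $\mathcal C(\beta)$ be the space of $T(z)=\sum_{|g|\le Q}T_gz^g$, with bounded operator coefficients, that commute with $G_\beta(z)$ for all $z$. Let $\mathcal P(\beta)\subset\mathcal C(\beta)$ be the span of the monomials $z^gG_\beta^s$ with $s\ge0$ and $|g|+sq\le Q$. We show that generically $\mathcal C=\mathcal P$.

*Step 1: dimension $N>Q/q$.* Let $M_q=S$ be the lower shift in the eigenbasis of $\Gamma$, and set the other coefficients to zero. Then
$$2\pi G(z)=\Gamma+S\Gamma S^T+z^qS\Gamma+z^{-q}\Gamma S^T .$$
For every $z\ne0$, this matrix is tridiagonal with nonzero subdiagonal entries, so it has a cyclic vector. Its commutant therefore has basis $I,G,\dots,G^{N-1}$. Any $T\in\mathcal C$ equals $\sum_{s<N}r_s(z)G(z)^s$, with $r_s$ holomorphic on $\mathbb C^*$.

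As $z\to\infty$, $z^{-q}G$ tends to $S\Gamma/2\pi$, whose powers of orders $0,\dots,N-1$ are independent. Thus $r_s(z)=O(|z|^{Q-sq})$. Similarly, $r_s(z)=O(|z|^{-(Q-sq)})$ as $z\to0$. The Laurent series of $r_s$ contains only powers with $|g|\le Q-sq$.

So at this parameter $\mathcal C=\mathcal P$, and the monomials are independent. Both their independence and the upper bound on $\dim\mathcal C$ are certified by nonzero minors, which are polynomial in $\beta$. Hence $\mathcal C=\mathcal P$ outside a proper algebraic set.

*Step 2: infinite dimension.* Put $\|T\|=\max_g\|T_g\|$. Let $\mathcal N_{n,l}$ be the set of $\beta$ for which some $T\in\mathcal C(\beta)$ satisfies
$$\|T\|\le1,\qquad \operatorname{dist}\{\pi_nT\pi_n,\ \pi_n\mathcal P(\beta)\pi_n\}\ge1/l .$$

This set is closed. Indeed, let $\beta_i\to\beta$ with witnesses $T_i$. Along a subsequence, the coefficients of $T_i$ converge in the weak operator topology to those of some $T$. Since $G_{\beta_i}\to G_\beta$ in norm, $T\in\mathcal C(\beta)$. For each fixed combination $h$ of the monomials,
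$$\|\pi_n\{T-h(z,G_\beta)\}\pi_n\|=\lim_i\|\pi_n\{T_i-h(z,G_{\beta_i})\}\pi_n\|\ge1/l .$$

The set also has empty interior. Any $\beta$ is approximated by parameters of the form (9), with $N\ge n$ and with $G^{(N)}$ satisfying Step 1. If $T$ commutes with (9), then $\pi_NT\pi_N$ commutes with $G^{(N)}$. It is thus a combination of the monomials in $G^{(N)}$, and the distance above is zero.

*Step 3: conclusion.* Take $\beta$ outside every $\mathcal N_{n,l}$, for every $Q$, and let $T\in\mathcal C(\beta)$. The sets
$$\{T'\in\mathcal P(\beta):\pi_nT'\pi_n=\pi_nT\pi_n\},\qquad n\ge1,$$
are nonempty decreasing affine subspaces of a finite-dimensional space. They have a common point, which must be $T$.

Each $F_{ab}$ commutes with $G_\beta$ on the circle, hence for all $z$. So $F_{ab}\in\mathcal P(\beta)$. Its $s=0$ term is a compact multiple of the identity and therefore vanishes. This is (4). ∎

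### A.6 Proof of Theorem 6

By (5), $[\boldsymbol\Phi_k]_{aa}\ge1/(\kappa\nu_k)$. It suffices to bound $\nu_k|[\boldsymbol\Phi_k]_{ab}|$.

*Class (I).* Let $L_0$ be the precision operator of the reference, so that $L_0u_x=\nu_k^{-1}u_x$. The space $\mathcal D$ of Part A.1 depends only on $G$ and $m$.

By the injectivity of (7), $\mathcal D$ is finite-dimensional and $\|L\|_\Theta=\max_{\theta\in\Theta}|\lambda_L(1,\theta)|$ is a norm on it. This norm dominates a multiple of the supremum of the coefficients of $L$. Hence
$$|\lambda_L(x)|=\|Lu_x\|\le C\|L\|_\Theta\sum_{s\le2m}\|u_x^{(s)}\| .$$
On $[0,1]$, the interpolation inequality $\|u^{(s)}\|\le\epsilon\|u^{(2m)}\|+C_\epsilon\|u\|$ holds for $s<2m$. The leading coefficient of $L_0$ never vanishes, and $\nu_k$ is bounded. So the sum is at most $C(\|L_0u_x\|+1)\le C'/\nu_k$. Now take $L=L_{ab}$.

*Class (II).* By (4), $\boldsymbol\eta_k=\nu_k\tilde{\boldsymbol\eta}(z,\nu_k)$, where $\tilde{\boldsymbol\eta}(z,\nu)=\sum_s\mathbf R_s(z)\nu^{s-1}$. A cofactor belonging to a non-edge vanishes for almost every $\theta$, and so for all $\theta$ by continuity.

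Let $V_a$ consist of $a$ and its neighbors. Column $a$ of $\boldsymbol\Phi_k$ is supported on $V_a$, so it equals the corresponding column of $([\boldsymbol\eta_k]_{V_a,V_a})^{-1}$. For $b\in V_a$, this gives
$$\nu_k[\boldsymbol\Phi_k]_{ba}=\frac{h(z,\nu_k)}{\det[\tilde{\boldsymbol\eta}(z,\nu_k)]_{V_a,V_a}}. \tag{10}$$
The denominator lies in $[\kappa^{-d-1},\kappa^{d+1}]$. The cofactor $h$ belongs to the finite-dimensional space
$$\mathcal V=\operatorname{span}\{z^g\nu^s:|g|\le dQ,\ 0\le s\le dQ\}.$$

Suppose that an element of $\mathcal V$ vanishes at $(e^{\mathrm i\theta},\nu_1(\theta))$ for all $\theta\in\Omega_G$. By irreducibility, it vanishes on the only piece. It then has infinitely many roots in $\nu$ for each $\theta\in\Omega_G$, so it is zero.

Consequently, there is a finite $\Theta\subset\Omega_G$ for which $\max_{\theta\in\Theta}|h(e^{\mathrm i\theta},\nu_1(\theta))|$ is a norm on $\mathcal V$. This norm is equivalent to the supremum over $|z|=1$ and $0\le\nu\le\max_\theta\nu_1(\theta)$. Applying (10) at $k$ and at $1$ completes the proof. ∎

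### A.7 Proof of Theorem 7

(a) Fix $\theta\in\Theta$, write $\boldsymbol\eta=\boldsymbol\eta_1(\theta)$ and $\boldsymbol\Phi=\boldsymbol\eta^{-1}$, and let $\delta$ bound the operator errors. Since $\nu_1(\theta)>\nu_2(\theta)$, the trace norm of $\hat P-P_1(\theta)$ is at most $C\delta$ for small $\delta$. Also $\|F_{ab}\|\le\kappa\nu_1(\theta)$. Therefore $|\hat{\boldsymbol\eta}-\boldsymbol\eta|_{\max}\le C_1\delta$.

In both classes, $\boldsymbol\Phi$ vanishes on non-edges, by Theorem 1 and Part A.6. Its rows and columns thus have $\ell_1$ norm at most $\Lambda$, so it is feasible. It follows that
$$|\hat{\boldsymbol\eta}\hat{\boldsymbol\Phi}-\mathbf I|_{\max}\le C_1\Lambda\delta,\qquad |\boldsymbol\eta\hat{\boldsymbol\Phi}-\mathbf I|_{\max}\le2C_1\Lambda\delta,$$
and hence
$$|\hat{\boldsymbol\Phi}-\boldsymbol\Phi|_{\max}=|\boldsymbol\Phi(\boldsymbol\eta\hat{\boldsymbol\Phi}-\mathbf I)|_{\max}\le2C_1\Lambda^2\delta .$$
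For $\delta\le c\tau$ with $c$ small, this is less than $\tau/(2C_0)$. By Theorem 6, every edge has an entry of modulus at least $\tau/C_0$ at some $\theta\in\Theta$. So $\hat E=E$.

(b) For $0\le g\le Q$, the sample autocovariance averages the operators $\varepsilon_{a,j+g}\otimes\varepsilon_{b,j}$. By Gaussianity and finite memory, these are independent and identically distributed within each residue class of $j$ modulo $2Q+1$.

By (5), $\mathbb E\|\varepsilon_{a,j}\|^2\le\sigma^2:=\kappa\int\operatorname{tr}G\,d\theta$. Gaussianity then gives $\mathbb E\|\varepsilon_{a,j}\|^{2l}\le2^ll!\,\sigma^{2l}$. So the centered summands $\Xi_j$ satisfy $\mathbb E\|\Xi_j\|_{\rm HS}^l\le l!\,b_0^l/2$ for $l\ge2$, with a constant $b_0$.

Under this moment condition, Bernstein's inequality for independent centered Hilbert-valued variables (Bosq, 2000, Theorem 2.5) gives
$$\mathbb P\Big(\Big\|\frac1n\sum_{j=1}^n\Xi_j\Big\|_{\rm HS}\ge y\Big)\le2\exp\Big(-\frac{ny^2}{2b_0^2+2b_0y}\Big).$$
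Take $y$ to be a small multiple of $\tau$, and apply a union bound over pairs, lags and residue classes. All $\hat F_{ab}$ then have the accuracy required in (a), outside an event of probability at most $Cp^2e^{-cJ\tau^2}$. The same accuracy holds for $\hat G$, taken as $G$, $\hat F_{11}$ or $p^{-1}\sum_a\hat F_{aa}$, respectively. ∎
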